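# When Does Optimal Compression Certify a Blind Signal Classification? A Sharp Scalar Bound and a Kakeya Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind classification by data compression assumes that classes which compress a signal almost perfectly reflect the sources that produced it. This paper shows that the assumption is true for scalar signals and false for vector signals. For a scalar signal with any number of log-concave sources, a classification whose coding rate is within $\varepsilon$ nats of the entropy agrees with a grouping of the sources up to error $O(\varepsilon\ln(1/\varepsilon))$. This order is sharp. In every dimension $d\ge2$, we construct finite Gaussian mixtures whose optimal classification is within $\varepsilon$ nats of the entropy, yet disagrees with every grouping of the sources on a fraction $1-\varepsilon$ of the samples. The classes are nearly Gaussian and nearly disjoint, but they are interference patterns of a Kakeya-type arrangement of sources. We also bound the error in any dimension by a covering constant of the source shapes. For a rotation-invariant covariance model, the assumption holds uniformly if and only if the condition numbers are bounded.

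## 1 Introduction

A non-stationary signal is often described by a collection of sources, one of which is active at each sample. In blind classification, neither the sources nor their times of activity are known. Ma [1] proposed to choose the classes that maximize the *classification gain*, which is the improvement obtained by giving each class its own Gaussian encoder. The underlying principle is that good compression indicates a correct classification.

Heavily overlapping sources cannot be told apart by any method. The most that the principle can promise in general is therefore that each class is a union of sources. Suppose that the gain is close to the Shannon limit, so that the classes found are nearly Gaussian and hardly overlap. Must they be close to unions of sources? We study this question with no assumption on the number, the weights or the separation of the sources, since a blind method does not know them.

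In the data compression literature, the classification gain goes back to Joshi et al. [2]. The analysis in [1] concerns the loss caused by relaxing and rounding the memberships. For two Gaussian sources, the sequel [3] bounds the divergence between the fitted and the true mixture by the entropy of the labels. Neither paper bounds the error of the memberships.

In the pattern recognition literature, the same objective is known as the classification likelihood [4], and estimators of this type are asymptotically biased [5]. Robust identifiability theorems compare the components of two nearby Gaussian mixtures [6, 7, 8], but their hypotheses or constants depend on the number of components or on the smallest weight. The view that clusters are unions of mixture components underlies the merging methods of [9, 10] and the theory of [11]. It is also known that a Gaussian mixture can have more modes than components [12, 13]. Those examples do not produce separated Gaussian clusters that carry almost all of the probability.

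Our tools come from the differentiation of integrals. The halo constant of Section 5 is the one studied by Busemann and Feller [14]. The lines in Lemma 6.1 are Keich's version of the Perron tree [15], and the pair count in its proof follows Córdoba [16]. Tubes that are compressed in one region and spread out in another were used by Fefferman [17]. Lemma 6.2 is an analogue, for densities, of Falconer's theorem on sets with prescribed projections [18].

*Our contribution:* Let $\rho$ be the excess of the coding rate over the entropy. Let $S$ be the probability that the classification disagrees with the best grouping of the sources.

- If $\rho\le\varepsilon$, then $S\le C_d\Lambda\,\varepsilon\ln^d(1/\varepsilon)$, where $\Lambda$ depends only on the shapes of the sources (Theorem 5.4). The constant $\Lambda$ is bounded for all scalar signals, for diagonal covariances, and for bounded condition numbers. It is $O(\ln 2J)$ for $J$ planar Gaussian sources.
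- For scalar signals, the worst case of $S$ has exactly the order $\varepsilon\ln(1/\varepsilon)$ (Theorem 5.5).
- For $d\ge2$, the worst case of $S$ equals $1$ for every $\varepsilon>0$. This happens with equally likely, congruent Gaussian sources, and it affects the global maximizer of the gain (Theorem 6.5 and Corollary 6.6).

*Organization of the paper:* Sections 2 and 3 define the signal model and the gain. Section 4 connects the optimization of [1] with its large-sample limit. Section 5 proves the error bounds, Section 6 constructs the counterexample, and Section 7 concludes.

## 2 Signal Model

The samples $x_1,x_2,\ldots\in\mathbb R^d$ are independent, and $x_n$ has density $P_{z_n}$. The sources $P_1,\dots,P_J$ are log-concave probability densities. The labels $z_n$ form any fixed sequence in which each label $j$ has a limiting frequency $q_j>0$.

Let $(Z,X)$ satisfy $\mathbb P(Z=j)=q_j$ and $X\sim P_j$ given $Z=j$. Then $X$ has density $f=\sum_jq_jP_j$. A *classifier* is any finite-valued random variable $Y$ jointly distributed with $(Z,X)$. A finite partition $(A_i)$ of $\mathbb R^d$ defines the classifier with $Y=i$ when $X\in A_i$. The *grouping error* is
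$$S(Y)=\min_\pi\ \mathbb P\big(Y\ne\pi(Z)\big),$$
where $\pi$ ranges over all maps from sources to classes.

We write $|E|$ for Lebesgue measure, $\|g\|$ for the $L^1$ norm, $g(E)=\int_Eg$, and $\varphi$ for the standard normal density on $\mathbb R$. A *weighted Gaussian* is a positive multiple of a nonsingular Gaussian density. The constants $c,C$ are absolute, and $C_d$ depends only on $d$. Their values may change from line to line.

## 3 Classification Gain

Let class $i$ have probability $p_i>0$, mean $\mu_i$ and covariance $\Sigma_i$. Let $\Sigma_X$ be the covariance of $X$. With entropies in nats, the classification gain is
$$G(Y)=\left(\frac{\det\Sigma_X}{e^{2H(Y)}\prod_i(\det\Sigma_i)^{p_i}}\right)^{1/d}.\tag{1}$$
For $d=1$ this is the gain of [1]. The gain of an ideal high-rate encoder for the memoryless source $f$ is $G^*=2\pi e(\det\Sigma_X)^{1/d}e^{-2h(X)/d}$. Thus $G(Y)=G^*e^{-2\rho(Y)/d}$, where the *redundancy* is
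$$\rho(Y)=H(Y)+\tfrac12\sum_ip_i\ln\det(2\pi e\Sigma_i)-h(X).$$

Put $m_i(x)=\mathbb P(Y=i\mid X=x)$ and $a_i=p_i\,\mathcal N(\mu_i,\Sigma_i)$. Expanding the logarithm gives
$$\rho(Y)=\sum_i\int fm_i\ln\frac{fm_i}{a_i}+H(Y\mid X).\tag{2}$$
Both terms are nonnegative.

Among weighted Gaussians of total mass one, moment matching minimizes the first term. Since $\ln w\le w-1$, a partition $(A_i)$ therefore satisfies
$$\rho\le\sum_i\int_{A_i}f\ln\frac f{a_i}+\sum_i\|a_i\|-1\tag{3}$$
for *arbitrary* weighted Gaussians $a_i$.

**Definition.** The *defect* of a partition $(A_i)$ and weighted Gaussians $(a_i)$, relative to $f$, is
$$\sum_i\int\Big(\sqrt{f\mathbf 1_{A_i}}-\sqrt{a_i}\Big)^2 .$$

If the defect is at most $\delta$, then for every measurable set $D$,
$$\sum_ia_i(A_i^c)\le\delta,\qquad\sum_i\|a_i\|\le2+2\delta,\qquad f(D)\le2\sum_ia_i(A_i\cap D)+2\delta.\tag{4}$$
The last two bounds use $u\le2v+2(\sqrt u-\sqrt v)^2$.

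**Lemma 3.1.** For every classifier $Y$ there are a partition $(A_i)$ and weighted Gaussians with defect at most $4\rho(Y)$, such that $\mathbb P(X\notin A_Y)\le\rho(Y)$.

*Proof.* Let $A_i$ be the set where $m_i$ is largest, with ties broken by index. Then
$$\mathbb P(X\notin A_Y)=\mathbb E\big[1-\max_im_i(X)\big]\le H(Y\mid X).$$
Hence
$$\sum_i\int f\big(\mathbf 1_{A_i}-\sqrt{m_i}\big)^2\le\sum_i\int f\,|\mathbf 1_{A_i}-m_i|\le2H(Y\mid X).$$
The first term of (2) is a relative entropy, so it is at least $\sum_i\int(\sqrt{fm_i}-\sqrt{a_i})^2$. The triangle inequality completes the proof. ∎

## 4 Classification Algorithm

The method of [1] optimizes memberships $m_{ni}\ge0$ with $\sum_im_{ni}=1$, which may be binary or relaxed. The objective is (1), computed from the weighted sample moments of $x_1,\dots,x_N$. A class with one sample makes this objective infinite. We therefore fix $\beta>0$ and call a scheme *admissible* if $\sum_nm_{ni}\ge\beta N$ for every class. The number of classes is otherwise free, and the algorithm maximizes the empirical gain over admissible schemes.

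The empirical grouping error of a scheme is $\min_\pi\frac1N\sum_n(1-m_{n,\pi(z_n)})$. The next lemma transfers statements about classifiers to schemes.

**Lemma 4.1.** With probability one, every sequence of admissible schemes with $N\to\infty$ has a subsequence along which the empirical gain and grouping error converge to $G(Y)$ and $S(Y)$ for some classifier $Y$.

*Proof.* Almost surely, the empirical law of $(z_n,x_n)$ converges weakly, and with second moments, to the law of $(Z,X)$. There are at most $1/\beta$ classes, so the measures $\frac1N\sum_{n,i}m_{ni}\delta_{(z_n,x_n,i)}$ are tight. Let $(Z,X,Y)$ have a limiting law.

Since $|x|^2$ is uniformly integrable, the class probabilities, means and covariances converge. Each limiting class has a density, so its covariance is nonsingular and (1) converges. The grouping error is a continuous function of the joint frequencies of source and class. ∎

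## 5 Performance Analysis

Let $\mathcal E$ consist of the interiors of the level sets $\{P_j>t\}$, $0<t<\sup P_j$, together with all their translates and positive dilates. Its members are bounded open convex sets. For Gaussian sources they are ellipsoids.

**Definition.** The *halo* of a measurable set $F$ is the union of all $E\in\mathcal E$ with $|E\cap F|\ge|E|/4$. The *halo constant* $\Lambda\in[1,\infty]$ is the least number such that the halo of every $F$ has measure at most $\Lambda|F|$.

We use three known maximal inequalities.

- **Vitali.** The union of the balls $B$ with $|B\cap F|\ge\lambda|B|$ has measure at most $3^d|F|/\lambda$. By John's ellipsoid theorem, the same holds for the translates and dilates of any one convex body, with $C_d$ in place of $3^d$.
- **Jessen, Marcinkiewicz and Zygmund [19].** The maximal operator over axis-parallel boxes is bounded on $L^2(\mathbb R^d)$.
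- **Katz [20].** For a set $\Omega$ of $J$ unit vectors in $\mathbb R^2$, put $M_\Omega g(x)=\sup_{v\in\Omega,\,r>0}\frac1{2r}\int_{-r}^r|g(x+tv)|\,dt$. Then $|\{M_\Omega g>\lambda\}|\le C\ln(2J)\,\lambda^{-2}\int g^2$.

**Lemma 5.1.** If $d=1$, then $\Lambda\le12$. For Gaussian sources:

(a) $\Lambda\le4\cdot3^d\kappa^{d/2}$ if all covariances have condition number at most $\kappa$;

(b) $\Lambda\le C_d$ if all covariances are diagonal;

(c) $\Lambda\le C\ln(2J)$ if $d=2$.

*Proof.* The first claim and (a) follow from Vitali's inequality after enclosing each $E$ in a ball. For (b), enclose $E$ in a box and use [19].

For (c), let $\Omega$ be the set of directions of the long axes. Let $x\in E$, let $v$ be the direction of the long axis of $E$, and choose a coordinate axis at an angle of at least $45^\circ$ to $v$. Then $E$ lies in a parallelogram of area at most $C|E|$, centered at $x$, with sides in these two directions. So the halo of $F$ lies in $\{M_\Omega(M_1\mathbf 1_F+M_2\mathbf 1_F)>c\}$, where $M_1,M_2$ are the maximal operators along the axes. These are bounded on $L^2$, and [20] applies. ∎

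For a partition $(A_i)$, define the *minority volume* of a set $E$ by $m(E)=\min_i|E\setminus A_i|$. The next lemma says that a convex set can be divided between classes only by crossing a region of small probability.

**Lemma 5.2.** Let $(A_i)$ and $(a_i)$ have defect at most $\delta\le1/2$. There is a set $D$ with $f(D)\le C_d\Lambda\delta$ such that
$$m(E)\le C_d\ln^d(1/\delta)\,|E\cap D|\qquad\text{for every }E\in\mathcal E.$$

*Proof.* Whenever class $i$ is considered, distances are measured in affine coordinates in which $a_i/\|a_i\|$ is standard normal. Choose $R\ge1$ with $R^2\le C_d\ln(1/\delta)$ so that the open ball $B_i$ of radius $R$ about the mean satisfies $a_i(B_i^c)\le\delta\|a_i\|$.

Let $H_i$ be the union of all $K\in\mathcal E$ such that
$$\operatorname{diam}K\le4d/R,\qquad\overline K\cap\overline{B_i}\ne\emptyset,\qquad|K\setminus A_i|\ge|K|/4.$$
Define $D=\bigcup_i A_i\cap(H_i\cup B_i^c)$.

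*The probability of $D$.* Tile the space by cubes $Q$ of side $1/R$, and let $Q^*$ be the $4d/R$-neighborhood of $Q$. The set $H_i\cap Q$ lies in the halo of $Q^*\setminus A_i$. If $Q$ meets $H_i$, then $Q^*$ has diameter at most $C_d/R$ and lies within distance $C_dR$ of the mean. So $a_i$ varies on $Q^*$ by a factor of at most $C_d$. The sets $Q^*$ have bounded overlap, and therefore
$$a_i(H_i)\le C_d\Lambda\,a_i(A_i^c).$$
Now (4) gives $f(D)\le C_d\Lambda\delta$.

*The minority volume.* Fix $E\in\mathcal E$. All classes except at most one satisfy $|E\setminus A_i|\ge|E|/2$. Let $i$ be such a class and let $x\in(E\cap A_i)\setminus D$. Then $x\in B_i\setminus H_i$, which forces $\operatorname{diam}E>4d/R$.

If $\operatorname{diam}E\le8R$, put $E_x=E$. Otherwise obtain $E_x$ by shrinking $E$ toward $x$ until its diameter is $8R$. For $u\in E_x$ put
$$K_u=(1-\theta)u+\theta E_x,\qquad\theta=\frac1{R\operatorname{diam}E_x}\ge\frac1{8R^2}.$$
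Then $u\in K_u\subset E_x$, $K_u\in\mathcal E$, and $\operatorname{diam}K_u=1/R$. The fraction $\psi(u)=|K_u\setminus A_i|/|K_u|$ is continuous in $u$. Since $x\notin H_i$, we have $\psi(x)<1/4$.

We claim that some $u\in E_x$ satisfies
$$\psi(u)\ge1/4\quad\text{or}\quad K_u\cap B_i=\emptyset.\tag{5}$$
If $\operatorname{diam}E_x=8R$, take $u$ at distance more than $3R$ from the mean. Otherwise $E_x=E$ and $\theta<1/(4d)$. Let $u,u'$ be independent and uniform in $E$. Given $u'$, the point $(1-\theta)u+\theta u'$ is uniform on a subset of $E$ that omits a volume of at most $d\theta|E|$. Thus $\mathbb E\psi(u)\ge1/2-d\theta>1/4$, and the claim follows.

Condition (5) is closed and fails at $x$. Move along the segment from $x$ toward a point satisfying (5), and stop at the first such point $u$. By continuity, $\psi(u)\le1/4$ and $\overline{K_u}$ meets $\overline{B_i}$. So either $K_u\subset H_i$ or $K_u\subset B_i^c$. In both cases $K_u\cap A_i\subset D$, and hence
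$$|E_x\cap D|\ge\tfrac34|K_u|\ge\tfrac34(8R^2)^{-d}|E_x|.$$

Each $E_x$ is a homothetic copy of $E$ with $x\in E_x\subset E$. By Vitali's inequality applied to $E\cap D$, the points $x$ under consideration have total measure at most $C_dR^{2d}|E\cap D|$. Adding $|E\cap D|$ gives the bound on $m(E)$. ∎

**Lemma 5.3.** Let $P$ be a log-concave density, $M=\sup P$ and $E_t=\{P>t\}$. Every partition satisfies
$$\min_iP(A_i^c)\le C_d\int_0^Mm(E_t)\,dt.$$

*Proof.* By the Brunn–Minkowski inequality, $|E_t|^{1/d}$ is a nonnegative concave function of $\ln(M/t)>0$. Hence $|E_t|$ is continuous on $(0,M)$, and
$$|E_t|\le\big(1+\ln(t'/t)\big)^d\,|E_{t'}|\qquad(t\le t'\le M/e).\tag{6}$$

Put $t_1=M/e$, and let class $i$ attain $m(E_{t_1})$. Let $t_0$ be the largest $t\le t_1$ with $m(E_t)\ge|E_t|/2$, or $0$ if there is none. For $t_0<t\le t_1$, one class occupies more than half of $E_t$. By continuity it is always class $i$. Therefore
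$$P(A_i^c)=\int_0^M|E_t\setminus A_i|\,dt\le\int_0^{t_0}|E_t|\,dt+\int_{t_0}^{t_1}m(E_t)\,dt+M\,m(E_{t_1}).$$
If $t_0>0$, then (6) bounds the first term by $C_dt_0|E_{t_0}|\le2C_dt_0\,m(E_{t_0})$. Finally, $m(E_t)$ is nonincreasing in $t$, so $t\,m(E_t)\le\int_0^Mm(E_s)\,ds$ for every $t$. This handles the first and third terms. ∎

**Theorem 5.4.** A partition that has defect at most $\delta\le1/2$ for some weighted Gaussians has grouping error at most $C_d\Lambda\,\delta\ln^d(1/\delta)$. Every classifier with $\rho(Y)\le\varepsilon\le1/8$ satisfies
$$S(Y)\le C_d\,\Lambda\,\varepsilon\ln^d(1/\varepsilon).$$

*Proof.* Since $\int|\{P_j>t\}\cap D|\,dt=P_j(D)$, Lemmas 5.2 and 5.3 give
$$\min_iP_j(A_i^c)\le C_d\ln^d(1/\delta)\,P_j(D).$$
Average over $j$ with weights $q_j$, and use $f(D)\le C_d\Lambda\delta$. The second statement follows from Lemma 3.1. ∎

**Theorem 5.5.** For all small $\varepsilon$, the supremum of $S(Y)$ over scalar signals and classifiers with $\rho(Y)\le\varepsilon$ lies between $c\,\varepsilon\ln(1/\varepsilon)$ and $C\varepsilon\ln(1/\varepsilon)$. The lower bound holds already for Gaussian sources.

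*Proof.* The upper bound is Theorem 5.4 with $\Lambda\le12$.

For the lower bound, let $T\ge2$ and $w=T\varphi(T)$. Let $\lambda_k\propto2^{-|k|}$, $|k|\le M$, be a probability vector, and put
$$a_k(x)=\lambda_k\varphi(x-2kT),\qquad f=(1-w)\sum_ka_k+w\,\mathcal N(0,T^2).$$
Use the classes $A_k=[(2k-1)T,(2k+1)T)$ and one exterior class $A_\infty$ with $a_\infty=2^{-M}\varphi$. The wide source gives each class probability less than $0.7$, so $S\ge0.3\,T\varphi(T)$.

The right side of (3) is the sum over all classes of
$$a_k(A_k^c)+\int_{A_k}\Big(f\ln\frac f{a_k}-f+a_k\Big).$$
The exterior term tends to $0$ as $M\to\infty$. Indeed, $\ln(f/a_\infty)\le M+1+x^2$, and $\int_{A_\infty}(1+x^2)f$ is exponentially small in $M$.

For finite $k$, we have $a_k(A_k^c)\le2\lambda_k\varphi(T)/T$, and the integrand is at most $(f-a_k)^2/a_k$. On $A_k$, all the other sources together contribute at most $C\lambda_k\varphi(T)$ to $f$. Thus $|f-a_k|\le wa_k+C\lambda_k\varphi(T)$ there, and the integral is at most
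$$C\lambda_k\Big(w^2+\varphi(T)^2\int_{-T}^T\frac{dt}{\varphi(t)}\Big)\le C\lambda_k\frac{\varphi(T)}T.$$
So $\rho\le C\varphi(T)/T$ for large $M$. Choose $T$ to make this bound equal to $\varepsilon$. Then $T^2\ge c\ln(1/\varepsilon)$ and $S\ge c\,\varepsilon T^2$. ∎

**Remark 1.** For a scalar signal, Lemma 4.1 turns Theorem 5.5 into a guarantee for any solver. If admissible schemes reach the gain $G^*e^{-2\varepsilon}$ for all large $N$, then their grouping error is asymptotically at most $C\varepsilon\ln(1/\varepsilon)$. Global optimality is not required.

## 6 Phantom Classes

We now show that the factor $\Lambda$ cannot be removed. The construction repeats two steps. First, a fixed fraction of the unused mass is covered by small, disjoint, nearly Gaussian pieces. Second, the sources are rearranged so that these pieces stay in place while the remaining mass moves onto a set of tiny area, where it no longer interferes with them.

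Write points of $\mathbb R^2$ as $(s,y)$. For $\omega\in\{0,1\}^n$ define
$$\ell_\omega(s)=\sum_{k=1}^n\omega_k2^{-k}\Big(s-\frac kn\Big),\qquad K_n(s,y)=\sum_\omega\mathbf 1\{0\le y-\ell_\omega(s)<2^{-n}\}.$$
For each $s$, the function $K_n(s,\cdot)$ is a probability density supported in $|y|\le|s|+2$.

**Lemma 6.1.** The set $\{(s,y):0\le s\le1,\ K_n(s,y)>0\}$ has area at most $5/n$. If $W\subset\mathbb R$ is compact and at distance $r>0$ from $[0,1]$, then
$$\int_{W\times\mathbb R}K_n^2\le|W|+4/r.$$

*Proof.* Let $(k-1)/n<s\le k/n$. Once $\omega_1,\dots,\omega_k$ are fixed, $\ell_\omega(s)$ ranges over an interval of length at most $\sum_{j>k}2^{-j}(j-k+1)/n\le3\cdot2^{-k}/n$. So the section at $s$ has length at most $3/n+2^{k-n}$. Integration over $s$ gives the first claim.

For the second claim, expand $K_n^2$ as a sum over ordered pairs of bands. The diagonal pairs contribute $|W|$. Suppose that $\omega$ and $\omega'$ first differ at digit $k$, and that their slopes $v,v'$ satisfy $|v-v'|=m2^{-n}$. The two bands intersect in area $2^{-n}/m$. Moreover,
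$$\big|\ell_\omega(s)-\ell_{\omega'}(s)-(v-v')(s-k/n)\big|\le\sum_{j>k}2^{-j}\frac{j-k}n\le\frac{2^{1-k}}n.$$
They can therefore meet above $W$ only if $m\le m_k:=(2^{n+1-k}/n+1)/r$.

The two slopes lie on opposite sides of one of $2^{k-1}$ dyadic points. So there are at most $2^km$ ordered pairs with given $k$ and $m$. The off-diagonal contribution is at most
$$\sum_{k=1}^n2^{k-n}m_k=\frac1r\sum_{k=1}^n\Big(\frac2n+2^{k-n}\Big)\le\frac4r.\qquad∎$$

Fix $v_0>0$. A *strip* is a density $\varphi(s)h(y-vs)$, where $h$ is a probability density on $\mathbb R$ and $|v|<v_0$. Let $\mathcal C$ be the set of finite mixtures of strips. Let $\overline{\mathcal C}$ be its closure, among integrable functions, in the metric
$$\operatorname{dist}(g,g')=\int\min(|g-g'|,1).$$
This metric is at most the $L^1$ distance, and it ignores mass that is concentrated on a set of vanishing area.

**Lemma 6.2.** If $f\in\mathcal C$ and $0\le g\le f$, then $g\in\overline{\mathcal C}$.

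*Proof.* The metric is subadditive, and multiplication by a function with values in $[0,1]$ does not increase it. In particular, $\overline{\mathcal C}$ is convex.

Let $\mathcal M$ be the set of measurable $\chi:\mathbb R^2\to[0,1]$ such that $\chi f\in\overline{\mathcal C}$ for every strip $f$. Each such $\chi$ maps $\overline{\mathcal C}$ into itself. So $\mathcal M$ is closed under products and convex combinations. By dominated convergence it is also closed under almost everywhere limits. We show that it contains every $\chi$.

*Step 1: $\mathbf 1\{s\notin I\}\in\mathcal M$ for every interval $I=[\alpha,\alpha+L]$.* Let $f=\varphi(s)h(y-vs)$ and $\zeta>0$. By approximation, we may assume that $h$ has compact support. Choose a compact set $W$, disjoint from $I$, with $\varphi(W\cup I)\ge1-\zeta$. Draw $u_1,\dots,u_M$ independently from $h$, and put
$$f'(s,y)=\frac{\varphi(s)}{Mt}\sum_{l=1}^MK_n\Big(\frac{s-\alpha}L,\ \frac{y-vs-u_l}t\Big).$$
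We choose $t$, $M$ and $n$ in this order.

- The slopes in $f'$ are within $t/L$ of $v$, so $f'\in\mathcal C$ for small $t$. For $s\in W$, the section of $\mathbb Ef'$ is the section of $f$ convolved with a probability density supported within $O(t)$ of the origin. Fix $t$ so small that $\int_{W\times\mathbb R}|\mathbb Ef'-f|\le\zeta$ for all $n$.
- By independence and Lemma 6.1, $\mathbb E\int_{W\times\mathbb R}(f'-\mathbb Ef')^2=O(1/M)$, uniformly in $n$. Above $W$, all these functions are supported in one bounded set. By the Cauchy–Schwarz inequality we can fix $M$ so that $\mathbb E\int_{W\times\mathbb R}|f'-\mathbb Ef'|\le\zeta$ for all $n$.
- Above $I$, the function $f'$ vanishes outside a set of area at most $5MtL/n$. Fix $n$ so that this area is at most $\zeta$.

Above the complement of $W\cup I$, both $f$ and $f'$ have mass at most $\zeta$. Thus some realization satisfies $\operatorname{dist}(f',\mathbf 1\{s\notin I\}f)\le5\zeta$.

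*Step 2: functions of $s$.* Products and convex combinations of the functions in Step 1 give all $[0,1]$-valued step functions of $s$ that equal $1$ outside a bounded set. Their almost everywhere limits include every measurable $\chi(s)$.

*Step 3: all functions.* Let $\chi(s,y)$ be continuous and let $f=\varphi(s)h(y-vs)$. Partition $\mathbb R$ into finitely many intervals $I_k$ and choose $u_k\in I_k$. Define $\chi'(s,y)=\chi(s,u_k+vs)$ when $y-vs\in I_k$. This cuts $f$ into strips, on each of which $\chi'$ depends only on $s$. By Step 2 and convexity, $\chi'f\in\overline{\mathcal C}$.

As the partition is refined, $\chi'\to\chi$ pointwise, so $\chi\in\mathcal M$. Every measurable $\chi$ is an almost everywhere limit of continuous ones. ∎

Fix $0<\eta<1/4$. A weighted Gaussian is *round* if its covariance is a multiple of the identity. Let $\mathcal G$ be the set of finite sums $g=\sum_ia_i\mathbf 1_{A_i}$ in which the $a_i$ are round weighted Gaussians, the $A_i$ are disjoint sets of diameter at most $\eta$, and
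$$a_i(A_i^c)<\eta\|a_i\|\quad\text{for every }i.\tag{7}$$

**Lemma 6.3.** There is $c_\eta>0$ such that, for every integrable $r\ge0$, some $g\in\mathcal G$ satisfies $g\le r$ and $\|g\|\ge c_\eta\|r\|$.

*Proof.* Choose $\lambda$ so that a round Gaussian with standard deviation $1/\lambda$ has probability less than $\eta/2$ outside the unit square centered at its mean. Put $\tau=\pi\eta/\lambda^2$.

Take a grid of squares $Q$ of side $b\le\eta/2$, and let $r_Q$ be the average of $r$ on $Q$. Call $Q$ good if $r_Q>0$ and $|Q\cap\{r<r_Q/2\}|\le\tau|Q|$. Any other square has $r(Q)\le(2/\tau)\int_Q|r-r_Q|$. The sum of these integrals tends to $0$ with $b$. So for small $b$, finitely many good squares carry at least half of $\|r\|$.

At the center of each of these squares, place a round Gaussian $a_Q$ with peak value $r_Q/2$ and standard deviation $b/\lambda$. Let $A_Q=Q\cap\{r\ge r_Q/2\}$. Then $a_Q\mathbf 1_{A_Q}\le r$, and
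$$\|a_Q\|=\pi r(Q)/\lambda^2,\qquad a_Q(Q\setminus A_Q)\le\tau r(Q)/2=\eta\|a_Q\|/2.$$
Hence (7) holds, and we may take $c_\eta=(1-\eta)\pi/(2\lambda^2)$. ∎

**Lemma 6.4.** There are $f\in\mathcal C$ and $g\in\mathcal G$ with $g\le f$ and $\|g\|\ge1-\eta$.

*Proof.* Let $\mu^*\le1$ be the supremum of $\|g\|$ over pairs $g\le f$ with $g\in\mathcal G$ and $f\in\mathcal C$. Fix such a pair. By Lemma 6.2, there are $f_n\in\mathcal C$ with $\operatorname{dist}(f_n,g)\to0$. The sets $U_n=\{|f_n-g|>1\}$ then satisfy
$$|U_n|\to0,\qquad\int_{U_n^c}|f_n-g|\to0,\qquad f_n(U_n)\to1-\|g\|.$$

Fix $0<\zeta<1$. Let $g_n$ be the restriction of $(1-\zeta)g$ to the set $\{f_n\ge(1-\zeta)g\}\setminus U_n$. The $g$-mass of the discarded set is at most $g(U_n)+\zeta^{-1}\int_{U_n^c}|f_n-g|$, which tends to $0$. The finitely many inequalities (7) are strict, so $g_n\in\mathcal G$ for large $n$.

Apply Lemma 6.3 to $f_n\mathbf 1_{U_n}$, and call the result $g_n'$. The functions $g_n$ and $g_n'$ are positive on disjoint sets. Thus $g_n+g_n'\in\mathcal G$ and $g_n+g_n'\le f_n$. Letting $n\to\infty$ and then $\zeta\to0$ gives
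$$\mu^*\ge\|g\|+c_\eta(1-\|g\|).$$
Letting $\|g\|\to\mu^*$ shows that $\mu^*=1$. ∎

**Theorem 6.5.** For every $d\ge2$ and $\varepsilon>0$, there are $\varepsilon'\in(0,\varepsilon)$ and $\kappa<\infty$ with the following property. Let $\Sigma$ be any covariance matrix with condition number at least $\kappa$. Then there is a signal with finitely many distinct, equally likely sources, each a rotated and translated copy of $\mathcal N(0,\Sigma)$, such that:

(a) its density is within $\varepsilon$ in $L^1$ of a finite Gaussian mixture with Bayes error less than $\varepsilon$;

(b) some partition has redundancy at most $\varepsilon'$;

(c) every classifier with $\rho(Y)\le\varepsilon'$ has $S(Y)\ge1-\varepsilon$.

*Proof.* We take $\eta$ small and $\varepsilon'=\sqrt\eta$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\eta$ at a rate depending only on $d$.

Rescale so that the extreme eigenvalues of $\Sigma$ are $1$ and $\tau^2$. We work in the plane of the corresponding eigenvectors. If $d>2$, all densities are multiplied by the same Gaussian in the remaining eigendirections, and all sets are extended as cylinders.

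*The sources.* The Gaussian strip $\varphi(s)\tau^{-1}\varphi((y-vs)/\tau)$ and the copy of $\mathcal N(0,\operatorname{diag}(1,\tau^2))$ rotated by $\alpha=\arctan v$ are the images of a standard normal vector under the matrices
$$L_1=\begin{pmatrix}1&0\\v&\tau\end{pmatrix},\qquad L_2=\begin{pmatrix}\cos\alpha&-\tau\sin\alpha\\ \sin\alpha&\tau\cos\alpha\end{pmatrix}.$$
We have
$$L_1^{-1}L_2=\begin{pmatrix}\cos\alpha&-\tau\sin\alpha\\0&1/\cos\alpha\end{pmatrix}.$$
So we can choose $v_0$, depending only on $\eta$, such that the two densities are within $\eta$ in $L^1$ whenever $|v|<v_0$ and $\tau\le1$.

Take the pair $g\le f_0$ from Lemma 6.4, with $g=\sum_ia_i\mathbf 1_{A_i}$. For all sufficiently small $\tau$, each profile $h$ in $f_0$ is within $\eta$ of its convolution with $\mathcal N(0,\tau^2)$. This determines $\kappa$. Approximate the convolutions by finite mixtures, and replace each Gaussian strip by the corresponding rotated copy. Make the weights rational, repeat components to make the weights equal, and move the copies slightly to make them distinct.

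The result is a signal of the required form whose density $f$ satisfies $\|f-g\|\le C\eta$. Each source has unit variance along its long axis, so
$$P_j(A_i)\le\eta\quad\text{for all }i,j.\tag{8}$$

*Proof of (a).* Put $f^\circ=\sum_ia_i/\sum_i\|a_i\|$. By (7), $\|f^\circ-f\|\le C\eta$, and the Bayes error of $f^\circ$ is less than $\eta$.

*Proof of (b).* Use the classes $A_i\cap\{f\le2a_i\}$ with the Gaussians $a_i$. On these classes $f\ln(f/a_i)\le2|f-g|$, so they contribute at most $C\eta$ to the integrals in (3). On the remaining set $U$ we have $f\le2(f-g)$, and hence $f(U)\le C\eta$.

Choose a square outside which $f\le\eta\,\mathcal N(0,4I)$. The part of $U$ outside this square forms one class. With the Gaussian $\eta\,\mathcal N(0,4I)$, its integral in (3) is at most $0$.

Divide the square into cells $Q$ of side $b$, so small that $f$ varies by a factor of at most $2$ on each cell. Give the class $U\cap Q$ the round Gaussian of mass $\eta f(Q)$ and standard deviation $b$ centered in $Q$. On $Q$ this Gaussian is at least $\eta f/20$.

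The total mass of all the Gaussians is at most $(1-\eta)^{-1}+2\eta$. So (3) gives $\rho\le C\eta\ln(1/\eta)$, which is at most $\varepsilon'$ for small $\eta$.

*Proof of (c).* Let $\rho(Y)\le\varepsilon'$. Lemma 3.1 gives a partition $(B_k)$ and weighted Gaussians $(b_k)$ with defect $o(1)$ relative to $f$, and with $\mathbb P(X\notin B_Y)=o(1)$. By the triangle inequality, the defect relative to $f^\circ$ is also $o(1)$.

The components of $f^\circ$ have diagonal covariances. Lemma 5.1(b) and Theorem 5.4, applied to the signal $f^\circ$, give a map $\pi$ with
$$\sum_ia_i\big(B_{\pi(i)}^c\big)=o(1).$$
The function $\tilde g=\sum_kb_k\mathbf 1_{B_k}$ satisfies $\|\tilde g-f\|=o(1)$ by the Cauchy–Schwarz inequality. Hence $\|\tilde g-g\|=o(1)$.

Fix a small $\theta>0$, depending only on $d$. Call $i$ good if the set
$$A_i\cap B_{\pi(i)}\cap\{|\ln(\tilde g/g)|\le\theta\}$$
carries at least half of the mass of $a_i$. By (7), the last two estimates and Markov's inequality, the other $a_i$ have total mass $o(1)$.

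Let $i$ be good, and use coordinates in which $a_i/\|a_i\|$ is standard normal. The quadratic polynomial $\ln(b_{\pi(i)}/a_i)$ has absolute value at most $\theta$ on a set of Gaussian measure at least $1/2$. Its coefficients are then at most $C_d\theta$ in absolute value. This follows by compactness, because a nonzero polynomial vanishes only on a null set.

For small $\theta$, the normalized densities of $b_{\pi(i)}$ and $a_i$ are therefore within $1/4$ in total variation. By (7), $b_{\pi(i)}$ has more than half of its mass in $A_i$. The $A_i$ are disjoint, so $\pi$ is injective on the good indices.

Let $\Gamma$ be the union of $A_i\cap B_{\pi(i)}$ over the good $i$. Then $f(\Gamma)=1-o(1)$, and each $B_k\cap\Gamma$ lies in a single $A_i$. By (8), every map $\sigma$ from sources to classes satisfies
$$\mathbb P\big(Y=\sigma(Z)\big)\le\mathbb P(X\notin B_Y)+\mathbb P(X\notin\Gamma)+\eta=o(1).\qquad∎$$

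**Corollary 6.6.** Consider a signal from Theorem 6.5 and any sufficiently small $\beta$. With probability one, the global maximizers of the empirical gain have gain at least $G^*e^{-2\varepsilon/d}$ and grouping error at least $1-\varepsilon$ in the lower limit as $N\to\infty$. This holds for both binary and relaxed memberships.

*Proof.* Discard the null classes of the partition in (b), and take $\beta$ below all its class probabilities. This partition eventually gives admissible schemes, and their gain converges to at least $G^*e^{-2\varepsilon'/d}$. So every limit classifier of the maximizers in Lemma 4.1 has $\rho\le\varepsilon'$, and (c) applies. ∎

**Corollary 6.7.** Let $\mathcal S$ be a rotation-invariant set of positive definite matrices. Let $w(\varepsilon)$ be the supremum of $S(Y)$ over Gaussian signals with covariances in $\mathcal S$ and classifiers with $\rho(Y)\le\varepsilon$. If the condition numbers in $\mathcal S$ are bounded, then $w(\varepsilon)=O(\varepsilon\ln^d(1/\varepsilon))$. Otherwise $w(\varepsilon)=1$ for every $\varepsilon>0$.

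*Proof.* The first case follows from Lemma 5.1(a) and Theorem 5.4, and the second from Theorem 6.5. ∎

**Remark 2.** The roles of $f$ and $f^\circ$ can be exchanged. Then the truth $f^\circ$ is a well-separated Gaussian mixture, and $f$ is an accurate Gaussian mixture fit to it. By (8), every fitted component has probability at most $\eta$ in every true cluster $A_i$. So for $d\ge2$, accuracy of the density alone does not ensure that the clusters are unions of fitted components.

**Remark 3.** The construction gives no useful bound on $J$, and $J$ must be large. By Lemma 5.1(c) and Theorem 5.4, a planar Gaussian signal with $\rho\le\varepsilon$ and $S\ge1/2$ has $\ln(2J)\ge c/(\varepsilon\ln^2(1/\varepsilon))$.

## 7 Conclusion

A classification gain near the Shannon limit certifies that the classes of a scalar signal are close to unions of its sources, with the sharp error order $\varepsilon\ln(1/\varepsilon)$. For vector signals, the certificate is valid when the source shapes have a bounded halo constant. It fails completely when elongated sources can take arbitrary orientations, even though the classes found are nearly Gaussian and nearly disjoint.

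We have not determined the smallest number of sources that can produce phantom classes, or the best dependence of the constants on the dimension. It also remains open whether an unbounded halo constant produces phantom classes in every covariance model that is not rotation-invariant.
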